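# Minimax Estimation of All Mediation Effects without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mediation analysis assigns to each mediator the product of an exposure coefficient and an outcome coefficient. It has been argued that the two should be fitted jointly, especially when one is much larger than the other. We determine how accurately the whole vector of products can be estimated when the number of mediators $p$ far exceeds the sample size $n$, and we prove that joint fitting is needed for optimality. In the Gaussian linear model with bounded coefficient norms, no sparsity is required. The minimax squared error has order $\min\{1,L^2\log p/n\}$, where $L$ bounds the absolute row sums of the unknown mediator precision matrix. For uncorrelated mediators we find the exact asymptotic minimax risk and attain it with a tuning-free joint penalty. No product of separately fitted coefficients attains this risk, and on unbalanced pathways every such product loses a factor of order $\log p$.

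## 1 Introduction

Mediation analysis divides the effect of an exposure on an outcome among the intermediate variables that transmit it (MacKinnon, 2012). In genomic and imaging studies, the candidate mediators often outnumber the subjects by orders of magnitude. Under a linear structural equation model, the effect through mediator $j$ is $\theta_j=\alpha_j\beta_j$. Here $\alpha_j$ describes the path from the exposure to the mediator, and $\beta_j$ the path from the mediator to the outcome.

Most methods for many mediators assume sparsity and regularize the two sets of coefficients separately (Zhang et al., 2016; Gao et al., 2019; Zhang, 2022). Jiang, Sankaran and He (2025) argued that this wastes information on *unbalanced* pathways, which have one strong and one weak coefficient, and they proposed a joint adaptive penalty. Their theory keeps $p$ fixed and gives consistency properties that the separately fitted adaptive Lasso also has (Zou, 2006). This leaves two basic questions. How well can the vector $\theta=(\theta_1,\dots,\theta_p)$ be estimated? Can joint fitting achieve anything that separate fitting cannot?

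This work answers both questions for Gaussian errors and $p\gg n$.

1. **Sparsity is unnecessary.** If $\alpha$ and $\beta$ merely have bounded norms, neither can be estimated consistently, but $\theta$ can. With an unknown mediator covariance, its minimax squared error has order $\min\{1,L^2\log p/n\}$ (Theorem 2).
2. **Imbalance need not cost anything.** When the precision matrix can be estimated well, a polynomial-time joint estimator pays more than the parametric rate only for pathways whose two coefficients are both weak (Theorem 1). The entire vector can then be root-$n$ estimable with $n/\log^2p$ active pathways and dense $\alpha$ and $\beta$.
3. **The exact risk is attained by a joint penalty.** For uncorrelated mediators the minimax risk is $\{2V+o(1)\}\log(p/n)/n$, with an explicit constant $V$ (Theorem 3).
4. **Separate fitting is suboptimal.** No product of separate fits attains $V$. With a single pathway of unknown balance, every such product has worst-case risk at least of order $\log p/n$, whereas joint fitting achieves $1/n$ (Theorem 4).

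Section 2 describes the model, Section 3 constructs the estimators, and Section 4 states their properties. Section 5 compares the results with earlier work, and Section 6 discusses limitations. The appendix contains every proof.

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$th basis vector, $x_S$ for a subvector, and $x_+=\max(x,0)$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. The constants $c,C$, and those implicit in $\asymp$, depend only on the fixed quantities $A,B,\sigma,K$ introduced below. They may also depend on $L$ when $L$ is declared fixed.

## 2 Model and Setup

The exposure $T$, covariates $X\in\mathbb R^q$, mediators $M\in\mathbb R^p$ and outcome $Y$ satisfy
$$
M=\alpha T+\zeta_M^\top X+E,\qquad Y=\eta T+\beta^\top M+\zeta_Y^\top X+\epsilon. \tag{1}
$$
The errors $E\sim N(0,\Sigma)$ and $\epsilon\sim N(0,\sigma^2)$ are independent of each other and of $(T,X)$. The parameters $\eta,\zeta_M,\zeta_Y$ are unrestricted. Under standard identification conditions, $\theta_j=\alpha_j\beta_j$ is the natural indirect effect through $M_j$ per unit of exposure (Jiang et al., 2025, Lemma 1). Pathway $j$ is *active* if $\theta_j\ne0$.

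We observe $n+q+1$ independent subjects and condition on their design matrix $(T,X)$, assumed to have full rank. The unit of $T$ is chosen so that its residual sum of squares on $X$ equals $n$. Let $Z$ be the least squares estimate of $\alpha$. Let $W\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ be the coordinates of the mediators and the outcome in an orthonormal basis of the orthogonal complement of the design.

**Lemma 1.** *The vector $Z\sim N(\alpha,\Sigma/n)$ is independent of $(W,y)$. The rows of $W$ are independent $N(0,\Sigma)$ vectors, and $y=W\beta+\varepsilon$ with independent $\varepsilon\sim N(0,\sigma^2I_n)$. For any prior on a class of $(\alpha,\beta,\Sigma)$ with bounded $\theta$, the Bayes risk for $\theta$ given $(Z,W,y)$ is a lower bound on the minimax risk over that class given the full data.*

Fix $A,B,\sigma>0$ and put $v=\sigma^2+B^2$.

**Condition 1 (Effect sizes).** $\|\alpha\|\le A$, $\|\beta\|\le B$ and $\beta^\top\Sigma\beta\le B^2$.

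**Condition 2 (Mediator dependence).** $1/2\le\Sigma_{jj}\le2$ for all $j$, and $\Omega=\Sigma^{-1}$ satisfies $\|\Omega\|_\infty\le L$.

Condition 1 allows every pathway to be active. Condition 2 holds for $\Sigma_{ij}=\rho^{|i-j|}$ with $0\le\rho<1$, and for its permutations, with $L=(1+\rho)/(1-\rho)$. These are the covariances simulated by Jiang et al. (2025). It also holds under equicorrelation $\rho$ with $L=2/(1-\rho)$, where $\Omega$ is dense and the largest eigenvalue of $\Sigma$ diverges.

We use three parameter classes:

- $\Theta(L)$ consists of all $(\alpha,\beta,\Sigma)$ satisfying Conditions 1 and 2.
- $\Theta(L,d,s)$ is its subset with at most $d$ nonzero entries in each row of $\Omega$ and at most $s$ active pathways. Both $\alpha$ and $\beta$ may still be dense.
- $\Theta_I$ consists of the parameters satisfying Condition 1 with $\Sigma=I$.

The minimax risk is $R(\Theta)=\inf_{\hat\theta}\sup_\Theta\mathbb E\|\hat\theta-\theta\|^2$, where the supremum also covers $\eta,\zeta_M,\zeta_Y$.

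## 3 Joint Estimation of Mediation Effects

### 3.1 Why Unbalanced Pathways Are Difficult

Suppose each coefficient can be estimated with noise of order $n^{-1/2}$. Multiplying all the estimates gives squared error of order at least $p/n^2$, so some products must be discarded. Discarding those with $|\alpha_j|\le\gamma$ costs at most $\gamma^2B^2$, however many there are. Taking $\gamma^2\asymp\log p/n$ explains why sparsity can be dispensed with.

Two obstacles remain. First, $\beta_j$ must be estimated when $p\gg n$, $\beta$ is dense and $\Sigma$ is unknown. Second, discarding the weak coefficient of an unbalanced pathway can cost $\log p/n$, while keeping it costs only $1/n$. A weak coefficient should therefore be kept when its partner is strong, and a separate fit cannot see whether this is the case.

### 3.2 Procedure for Correlated Mediators

Put $m=\lfloor n/2\rfloor$ and $\gamma=K\sqrt{\log p/m}$, where $K$ is a sufficiently large constant depending only on $B$ and $\sigma$. Let $(W^{(1)},y^{(1)})$ and $(W^{(2)},y^{(2)})$ be disjoint groups of $m$ rows.

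**Step 1: Initialization.** Compute a Lasso solution (Tibshirani, 1996)
$$
\hat\beta^0\in\arg\min_b\ \|y^{(1)}-W^{(1)}b\|^2/(2m)+\gamma\|b\|_1 .
$$
From the first group also compute any matrix $\hat\Omega$ with $\|\hat\Omega\|_\infty\le L$. The choice $\hat\Omega=0$ is allowed.

**Step 2: Bias correction.** In the manner of Zhang and Zhang (2014), set
$$
\tilde\beta=\hat\beta^0+\hat\Omega\,W^{(2)\top}(y^{(2)}-W^{(2)}\hat\beta^0)/m .
$$

**Step 3: Joint thresholding.** Form the vector with entries
$$
Z_j\tilde\beta_j\,\mathbf 1\{|Z_j|>2\gamma\ \text{ or }\ |\tilde\beta_j|>22L\gamma\}.
$$
Its projection onto the Euclidean ball of radius $AB$ is the estimator $\hat\theta^{\rm thr}$.

When $\Omega$ has sparse rows, we use the linear programs of Cai, Liu and Luo (2011). With $\hat\Sigma=W^{(1)\top}W^{(1)}/m$, row $j$ of $\hat\Omega$ is
$$
\hat\Omega_j\in\arg\min\{\|u\|_1:\|\hat\Sigma u-e_j\|_\infty\le L\gamma\}. \tag{2}
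$$
The row is set to zero if the program is infeasible or its value exceeds $L$. The whole procedure runs in polynomial time and uses neither $d$ nor $s$.

### 3.3 A Joint Penalty for Uncorrelated Mediators

For $\Sigma=I$, define
$$
\ell=\log(p/n),\qquad\lambda=2\ell/n,\qquad\lambda_+=(1+1/\log\ell)\lambda,\qquad k_n=\lfloor(\log\ell)/\lambda\rfloor .
$$
Let $\mathrm{RSS}(S)$ be the residual sum of squares of $y$ on the columns $W_j$, $j\in S$. Choose
$$
\hat S\in\arg\min_{|S|\le k_n}\mathcal C(S),\qquad\mathcal C(S)=\log\mathrm{RSS}(S)+\sum_{j\in S}(\lambda_+-Z_j^2), \tag{3}
$$
and set $\hat\theta^{\rm pen}_j=Z_j\,(W_j^\top y/n)\,\mathbf 1\{j\in\hat S\}$.

Criterion (3) is the profile likelihood of $(Z,W,y)$ with one charge per pathway. Evidence for the exposure path lowers the price of admitting a mediator to the outcome model. The criterion depends on none of $A,B,\sigma$, but it requires a search over subsets.

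## 4 Asymptotic Theory

### 4.1 Initialization

The optimality conditions of the Lasso make its residual nearly uncorrelated with every mediator in the sample. The next result shows that the same holds in the population, without any sparsity or eigenvalue condition.

**Proposition 1.** *Suppose $p\ge n$, $\log p=o(n)$, $1/2\le\Sigma_{jj}\le2$ for all $j$, and $\beta^\top\Sigma\beta\le B^2$. For large $n$, with probability at least $1-Cp^{-2}$,*
$$
\|\Sigma(\hat\beta^0-\beta)\|_\infty\le5\gamma\qquad\text{and}\qquad(\hat\beta^0-\beta)^\top\Sigma(\hat\beta^0-\beta)\le9v .
$$

Under Condition 2, every coordinate of a dense $\beta$ is therefore estimated to within $5L\gamma$.

### 4.2 Estimation Error and Minimax Rates

**Theorem 1.** *Suppose $p\ge n$, $\log p=o(n)$ and $L\ge1$. Put $\kappa^2=\mathbb E\|\hat\Omega-\Omega\|_\infty^2$. For large $n$ and every parameter in $\Theta(L)$,*
$$
\mathbb E\|\hat\theta^{\rm thr}-\theta\|^2\le C\,\frac{L^2+\kappa^2\log p}{n}+\sum_{j=1}^p\theta_j^2\,\mathbf 1\{|\alpha_j|\le3\gamma,\ |\beta_j|\le33L\gamma\}. \tag{4}
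$$

A pathway with one strong coefficient does not enter the last sum, however weak its other coefficient is. The bound gives the optimal rate on both classes with unknown covariance.

**Theorem 2.** *Suppose $p\ge n^3$ and $\log p=o(n)$.*

*(i) For any $L\ge2$, possibly growing with $n$,*
$$
R(\Theta(L))\asymp\min\Big\{1,\ \frac{L^2\log p}{n}\Big\}.
$$

*(ii) For fixed $L\ge2$ and any integers $d\ge2$ and $s\ge1$, possibly growing with $n$,*
$$
R(\Theta(L,d,s))\asymp\frac1n+\min\Big\{\frac{(d^2+s)\log^2p}{n^2},\ \frac{\log p}{n}\Big\}.
$$

*The estimator $\hat\theta^{\rm thr}$ with (2) attains both rates.*

In this regime, uniformly consistent estimation over $\Theta(L)$ is possible if and only if $L^2\log p=o(n)$. The number of active pathways plays no part in that condition. Root-$n$ estimation of the entire vector over $\Theta(L,d,s)$ is possible if and only if $d^2+s=O(n/\log^2p)$.

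### 4.3 The Exact Minimax Risk

Define
$$
V=\min_{\mu\ge0}\Big\{\mu A^2+\int_{\sigma^2}^{v}\big(1-\sqrt{\mu/u}\,\big)_+^2\,du\Big\}. \tag{5}
$$
The derivative of the objective increases from $-\infty$ to $A^2$ on $(0,v)$ and equals $A^2$ thereafter. Hence there is a unique minimizer $\mu_*\in(0,v)$.

**Theorem 3.** *Suppose $p/n\to\infty$ and $\log p=o(n)$. Then*
$$
R(\Theta_I)=\{V+o(1)\}\frac{2\log(p/n)}{n}.
$$
*For every fixed $A,B,\sigma>0$, the maximum risk of $\hat\theta^{\rm pen}$ over $\Theta_I$ has the same expansion.*

When $2(\sqrt v-\sigma)\le\sigma\{A^2+\log(v/\sigma^2)\}$, we have $\mu_*\le\sigma^2$, and (5) simplifies to
$$
V=B^2-\frac{4(\sqrt v-\sigma)^2}{A^2+\log(v/\sigma^2)}.
$$
The least favorable prior has of order $n/\log(p/n)$ active pathways, whose balance varies from one to the next. Each lies near the boundary of detection, with its outcome signal masked by the pathways that have smaller outcome coefficients.

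### 4.4 The Cost of Separate Fitting

Call an estimator *separate* if $\hat\theta_j=f_j(Z)\,g_j(W,y)$ for arbitrary measurable functions $f_j,g_j$, which may depend on $A,B,\sigma$. This includes products of penalized or debiased fits of the two equations, with the nuisance coefficients unpenalized. Let $\Theta_{\rm one}\subset\Theta_I$ consist of the single-pathway parameters $(\alpha,\beta)=(ae_j,be_j)$. Put
$$
H(u)=\frac{uA^2B^2}{uA^2+B^2}.
$$

**Theorem 4.** *Suppose $p/n\to\infty$ and $\log p=o(n)$. Every sequence of separate estimators satisfies*
$$
\sup_{\Theta_I}\mathbb E\|\hat\theta-\theta\|^2\ge\{H(v)-o(1)\}\lambda,\qquad
\sup_{\Theta_{\rm one}}\mathbb E\|\hat\theta-\theta\|^2\ge\{H(\sigma^2)-o(1)\}\lambda .
$$
*Moreover, $H(v)>V$. If $f_j$ may also depend on $W$, both lower bounds hold after division by 16.*

By the first bound, no separate estimator is asymptotically minimax for any $A,B,\sigma$. The second bound gives a difference in rate. For $n^2\le p\le e^{\sqrt n}$, every separate estimator has maximum risk at least $c\log p/n$ on $\Theta_{\rm one}$. Theorem 1 with $L=1$ and $\hat\Omega=I$ gives risk $O(1/n)$ on the same class. The proof shows that a separate estimator cannot serve both directions of imbalance without producing too many false products.

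## 5 Related Methods

The principle that one path should relax the penalty on the other comes from Jiang et al. (2025). Zhao and Luo (2022) earlier penalized the products directly. Neither paper gives a minimax lower bound. Our estimators differ from theirs, and we make no optimality claim for their penalties.

The closest work on dense mediation is Lahiry, Mukherjee and Sur (2026). They prove central limit theorems for the total indirect effect and for one individual effect, with $p/n$ converging to a constant and a known mediator covariance. Cai and Tan (2015) and Ma, Cai and Li (2018) estimate scalar functionals of products of two sparse normal mean vectors. To our knowledge, the minimax risk for the vector of mediation effects had not been determined.

For one coefficient of a dense regression, Bradic, Fan and Zhu (2022) obtain the rate $n^{-1/2}+d\log p/n$ under bounded eigenvalues and a $d$-sparse precision row. The $d^2$ term in Theorem 2 is the counterpart of their rate. Our lower bounds involving $d$ and $L$ adapt constructions of Ren et al. (2015) and Cai and Guo (2017).

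Javanmard and Montanari (2018) and Bellec and Zhang (2022) control individual Lasso coordinates through $\|\Omega\|_\infty$ when $\beta$ is sparse. Proposition 1 borrows their device of isolating one Gaussian direction of the design, and removes the sparsity requirement.

Theorem 3 follows the tradition of exact minimax risks (Donoho and Johnstone, 1994) and complexity penalties (Birgé and Massart, 2001). Its block prior and successive decoding argument draw on superposition coding and the multiple-access view of regression (Joseph and Barron, 2014; Jin, Kim and Rao, 2010). Passing from mutual information to a diffuse posterior is familiar from all-or-nothing results (Reeves, Xu and Zadik, 2019; Niles-Weed and Zadik, 2020).

## 6 Discussion

The vector of mediation effects can be estimated at a nearly parametric rate even when neither coefficient vector can be estimated consistently. Joint fitting is needed both for the exact minimax risk and for the optimal rate on unbalanced pathways. Several questions remain.

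First, the exact constant is proved only for $\Sigma=I$, and (3) is a combinatorial problem. We do not know whether a polynomial-time estimator attains $V$.

Second, the proofs use Gaussian errors, and $\hat\theta^{\rm thr}$ is tuned with the class constants. Its thresholds are conservative, and we have not examined finite-sample performance numerically.

Third, we have not studied confidence sets. The root-$n$ rate in Theorem 2 raises the question of whether simultaneous intervals for all mediation effects can avoid a multiplicity factor.

# Appendix

Sections A–F prove Lemma 1, Proposition 1 and Theorems 1–4 in that order. Throughout, $n$ is sufficiently large. We use two standard inequalities.

- **Bernstein's inequality** (Vershynin, 2018, Chapter 2). Take $m$ independent copies of a product of two centered jointly Gaussian variables with standard deviations $s_1,s_2$. For $0<x\le m$, their average is within $C_0s_1s_2\sqrt{x/m}$ of its mean with probability at least $1-2e^{-x}$, where $C_0$ is absolute.
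- **Chi-square tails** (Laurent and Massart, 2000). Each of the events $\chi_k^2\ge k+2\sqrt{kx}+2x$ and $\chi_k^2\le k-2\sqrt{kx}$ has probability at most $e^{-x}$.

## A Proof of Lemma 1

Rotate the subjects into an orthonormal basis consisting of $q$ vectors spanning $X$, the normalized residual of $T$ on $X$, and $n$ further vectors. The rotation preserves the law of the errors, which gives the distributional claims.

The unused data are $q$ mediator rows and $q+1$ outcome entries. The outcome entries are an invertible linear image of $(\zeta_Y,\eta)$ plus terms free of these parameters. The mediator rows have the same form with $\zeta_M$.

Give the entries of $(\zeta_Y,\eta)$ independent $N(0,\tau_Y^2)$ priors and those of $\zeta_M$ independent $N(0,\tau_M^2)$ priors. Let first $\tau_Y\to\infty$ and then $\tau_M\to\infty$. The joint law is then within $o(1)$ in total variation of one under which the unused data are independent of $(\alpha,\beta,\Sigma,Z,W,y)$. Estimators may be projected onto a ball containing every $\theta$, so the loss is bounded and the Bayes risks converge. ∎

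## B Proof of Proposition 1

In this proof $W,y,\varepsilon$ refer to the first group, and $Q$ is the Lasso objective. Fix $j$ and put
$$
z=W_j,\quad a=\Sigma e_j/\Sigma_{jj},\quad W'=W-za^\top,\quad t=5\gamma/\Sigma_{jj}\le1,\quad w=\varepsilon-tz .
$$
Then $a_j=1$, the $j$th column of $W'$ is zero, and $W'$ is independent of $(z,\varepsilon)$. The entries of $w$ have variance $\omega^2\in[\sigma^2,\sigma^2+2]$. Gaussian regression gives
$$
z=-(5\gamma/\omega^2)\,w+z', \tag{6}
$$
where $z'$ is independent of $(w,W')$ and has entries of variance at most 2.

On the hyperplane $\mathcal H=\{b:a^\top(b-\beta)=t\}$ we have $y-Wb=w+W'(\beta-b)$. Let $\bar b$ minimize $Q$ on $\mathcal H$, and let $r=y-W\bar b$. This residual is unique and is a function of $(w,W')$ alone. Also $|a^\top\beta|\le2B$. Comparing $\bar b$ with the point $(t+a^\top\beta)e_j\in\mathcal H$ yields
$$
\frac{\|r\|^2}{2m}+\gamma\|\bar b\|_1\le\frac{\|w+W'\beta\|^2}{2m}+\gamma(1+2B)\le v+3, \tag{7}
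$$
except with probability $e^{-cm}$.

Outside a further event of probability $Cp^{-3}$,
$$
\|w\|^2\ge\tfrac34m\omega^2,\qquad|w^\top W'\beta|\le\tfrac18m\sigma^2,\qquad
\max\{\|W'^\top w\|_\infty,\ |z'^\top r|\}\le C_1\sqrt{m\log p},
$$
where $C_1$ depends only on $B$ and $\sigma$. The bound on $z'^\top r$ follows by conditioning on $(w,W')$ and using (7). The others follow from Bernstein's inequality. If $K\ge8C_1(v+3)/\sigma^2$, then
$$
\frac{w^\top r}{m}\ge\frac34\omega^2-\frac18\sigma^2-\frac{C_1(v+3)}{K}\ge\frac{\omega^2}{2}.
$$
Since also $K\ge C_1$, equation (6) gives $-z^\top r/m\ge5\gamma/2-\gamma=3\gamma/2$.

By optimality on $\mathcal H$, some multiple $\nu a$ is a subgradient of $Q$ at $\bar b$. Its $j$th coordinate shows that $\nu\ge-z^\top r/m-\gamma>0$. Therefore
$$
0\ge Q(\hat\beta^0)-Q(\bar b)\ge\nu\,a^\top(\hat\beta^0-\bar b),
$$
which gives $e_j^\top\Sigma(\hat\beta^0-\beta)\le5\gamma$. The symmetric argument with $-t$ and a union bound over $j$ prove the first claim.

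For the second, $\gamma\|\hat\beta^0\|_1\le Q(0)\le v$ except with probability $e^{-cm}$. Write $x^2=(\hat\beta^0-\beta)^\top\Sigma(\hat\beta^0-\beta)$ with $x\ge0$. Then $x^2\le5\gamma\|\hat\beta^0\|_1+Bx\le5v+\sqrt v\,x$, so $x^2\le9v$. ∎

## C Proof of Theorem 1

Put $\Delta^\alpha=Z-\alpha$ and $\Delta^\beta=\tilde\beta-\beta$. Then
$$
\Delta^\beta=(\Omega-\hat\Omega)\Sigma(\hat\beta^0-\beta)+\hat\Omega\big\{W^{(2)\top}(y^{(2)}-W^{(2)}\hat\beta^0)/m-\Sigma(\beta-\hat\beta^0)\big\}.
$$
Let $\mathcal E_0$ be the event of Proposition 1. On it, each coordinate of the first term is at most $5\gamma\|\hat\Omega-\Omega\|_\infty\le10L\gamma$ in absolute value. Given the first group, each coordinate of the second term is a centered average of products of Gaussian variables. On $\mathcal E_0$ their variances are at most $2L^2$ and $10v$. Hence
$$
\mathbb E[(\Delta^\beta_j)^2\mathbf 1_{\mathcal E_0}]\le25\gamma^2\kappa^2+CL^2/n,\qquad\mathbb E(\Delta_j^\alpha)^2\le2/n. \tag{8}
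$$
For large $K$, Bernstein's inequality and Gaussian tails show that $\mathcal E_0$ holds together with $\|\Delta^\alpha\|_\infty\le\gamma$ and $\|\Delta^\beta\|_\infty\le11L\gamma$, with probability at least $1-Cp^{-2}$.

On this event, a discarded coordinate has $|\alpha_j|\le3\gamma$ and $|\beta_j|\le33L\gamma$. A retained coordinate has $|\alpha_j|\ge|\Delta_j^\alpha|$ or $|\beta_j|\ge|\Delta_j^\beta|$. In either case,
$$
|Z_j\tilde\beta_j-\theta_j|=|\alpha_j\Delta_j^\beta+\beta_j\Delta_j^\alpha+\Delta_j^\alpha\Delta_j^\beta|\le2|\alpha_j\Delta_j^\beta|+2|\beta_j\Delta_j^\alpha|.
$$
Square, sum over $j$ and apply (8). Since $\|\theta\|\le AB$, the projection does not increase the loss. It also bounds the contribution of the exceptional event by $Cp^{-2}$. This proves (4). ∎

## D Proof of Theorem 2

### D.1 A Preliminary Lemma

The following lower bound is also used for Theorem 3. Recall that $\ell=\log(p/n)$ and $\lambda=2\ell/n$.

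**Lemma 2.** *Let $\Sigma=I$, $\ell\to\infty$, $\lambda\to0$ and $1\le k=O(1/\lambda)$. Let $a_i,b_i\ge0$, $v_0=\sigma^2$ and $v_i=v_{i-1}+b_i^2$ satisfy*
$$
v_k\le v,\qquad a_i^2+b_i^2/v_{i-1}=\lambda\quad(1\le i\le k).
$$
*Take $k$ disjoint blocks of $\lfloor p/k\rfloor$ indices, and draw $J_i$ uniformly and independently from block $i$. Put $\bar\alpha=\sum_ia_ie_{J_i}$ and $\beta=\sum_ib_ie_{J_i}$. For fixed $t\in(0,1)$, the Bayes risk for $\theta$ under $\alpha=\sqrt t\,\bar\alpha$ is at least*
$$
t\sum_ia_i^2b_i^2-o(k\lambda^2).
$$

*Proof.* For $u\in[0,1]$, let $\mathcal I(u)$ be the mutual information between $J=(J_1,\dots,J_k)$ and $(Z,W,y)$ when $\alpha=\sqrt u\,\bar\alpha$.

We first bound $\mathcal I(1)$ from below. Condition on $J_{i+1},\dots,J_k$ and put $r=y-\sum_{l>i}b_lW_{J_l}$. Then $r-b_iW_{J_i}\sim N(0,v_{i-1}I)$ is independent of $J_i$ and of the columns in block $i$. For $j$ in that block, define
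$$
U_j=\lambda^{-1/2}\big\{a_i\sqrt n\,Z_j+b_iv_{i-1}^{-1/2}\,W_j^\top r/\|r\|\big\}.
$$
If $j\ne J_i$, then $U_j\sim N(0,1)$. Given $r$, the column $W_{J_i}$ has law $N(b_ir/v_i,(v_{i-1}/v_i)I)$. Thus $U_{J_i}$ is conditionally Gaussian, with variance at most 1 and mean
$$
\sqrt{n/\lambda}\,\Big\{a_i^2+\frac{b_i^2}{\sqrt{v_{i-1}v_i}}\cdot\frac{\|r\|}{\sqrt{nv_i}}\Big\}=\{1+o_p(1)\}\sqrt{2\ell}.
$$
This is uniform in $i$, because $\|r\|^2/v_i\sim\chi_n^2$ and $1\le v_i/v_{i-1}\le1+\lambda$.

Fix $\delta\in(0,1)$. The event $U_{J_i}\ge(1-\delta)\sqrt{2\ell}$ has probability $1-o(1)$. Each block has at least $e^\ell$ indices, so the event has probability at most $2e^{-(1-\delta)^2\ell}$ when $J_i$ is replaced by an independent copy. By data processing, the conditional information about $J_i$ is at least $\{(1-\delta)^2-o(1)\}\ell$. As $\delta$ is arbitrary, the chain rule gives
$$
\frac2n\mathcal I(1)\ge k\lambda-o(k\lambda)\ge\sum_ia_i^2+\log(v_k/\sigma^2)-o(k\lambda). \tag{9}
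$$
The last step uses $b_i^2/v_{i-1}\ge\log(v_i/v_{i-1})$.

On the other hand, $W$ is independent of $J$ and $y\sim N(0,v_kI)$. So $\mathcal I(0)$ is at most the differential entropy of $y$ minus that of $\varepsilon$, which gives
$$
\frac2n\mathcal I(0)\le\log(v_k/\sigma^2). \tag{10}
$$

Let $\pi_i^u$ be the posterior probability vector of $J_i$ at level $u$, and put $D(u)=\sum_ia_i^2\,\mathbb E\|\pi_i^u\|^2$. The minimum mean squared error for $\bar\alpha$ is $\sum_ia_i^2-D(u)$, and it is nonincreasing in $u$. In a Gaussian channel, the derivative of the mutual information in the signal-to-noise ratio is half this error (Guo, Shamai and Verdú, 2005). Applied conditionally on $(W,y)$, this identity gives
$$
\frac2n\{\mathcal I(1)-\mathcal I(0)\}=\sum_ia_i^2-\int_0^1D(u)\,du .
$$
By (9) and (10), $(1-t)D(t)\le\int_0^1D(u)\,du=o(k\lambda)$. The Bayes risk for $\theta$ equals $t\sum_ia_i^2b_i^2(1-\mathbb E\|\pi_i^t\|^2)$, and $b_i^2\le v\lambda$. The lemma follows. ∎

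### D.2 Upper Bounds

In (4) we always have $\kappa\le2L$, and the last sum is at most $9\gamma^2B^2$. The loss is also at most $4A^2B^2$. This proves the upper bound in (i).

For (ii), the last sum in (4) is also at most $Cs\gamma^4$. With probability at least $1-Cp^{-2}$, all entries of $\hat\Sigma-\Sigma$ are at most $\gamma$ in absolute value. Then $\Omega_j$ is feasible in (2), so $\|\hat\Omega_j\|_1\le\|\Omega_j\|_1$. It follows that $\|\Sigma\hat\Omega_j-e_j\|_\infty\le2L\gamma$, and hence $\|\hat\Omega_j-\Omega_j\|_\infty\le2L^2\gamma$.

Because $\|\hat\Omega_j\|_1\le\|\Omega_j\|_1$, the $\ell_1$ error off the support of $\Omega_j$ is at most the error on it. Thus $\|\hat\Omega_j-\Omega_j\|_1\le4dL^2\gamma$, and $\kappa^2\le C\min(1,d^2\gamma^2)$. Substituting in (4) proves the upper bound in (ii).

### D.3 Lower Bounds

Each bound below is a Bayes risk bound, so Lemma 1 transfers it to the full data.

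**The terms involving $L$ and $d$.** Put $g^2=\log p/\{16(n+1)\}$ and $h_0=\min\{1/4,B^2/(4\sigma^2)\}$. Let $k\ge1$ be an integer with $kg\le L/4$ and $h:=kg^2\le h_0$. Draw $u\in\mathbb R^{p-1}$ uniformly among vectors with $k$ entries equal to $g$ and the others zero. Set
$$
\alpha=Ae_1,\qquad\Sigma=\begin{pmatrix}1&u^\top\\u&I\end{pmatrix},\qquad\beta=\pm\frac{\sigma}{1-h}\begin{pmatrix}-h\\u\end{pmatrix}.
$$
Block inversion shows that each row of $\Omega$ has at most $k+1$ nonzero entries, and that $\|\Omega\|_\infty=(1+kg)/(1-h)\le L$. Both $\|\beta\|^2$ and $\beta^\top\Sigma\beta=\sigma^2h/(1-h)$ are at most $4\sigma^2h\le B^2$. Hence Conditions 1 and 2 hold.

Since $\Sigma\beta=\pm\sigma(0,u^\top)^\top$, the pair $(W_{i1},\sqrt{1-h}\,y_i/\sigma)$ is standard normal. So are the other $p-1$ mediators. The cross-covariance between the two groups is $uw^\top$, where $w=(1,\pm\sqrt{1-h})^\top$. The vector $\sqrt n(Z-\alpha)$ is one more mediator row, so we may grant the estimator $n+1$ complete rows.

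Let $P_0$ be the law of these rows with zero cross-covariance. Let $P_\pm$ be the mixtures over $u$ for the two signs. For an independent copy $u'$ whose support shares $N$ points with that of $u$, Gaussian integration gives
$$
1+\chi^2(P_\pm,P_0)=\mathbb E\,(1-\|w\|^2u^\top u')^{-(n+1)}\le\mathbb E\,p^{N/4}\le\exp\Big(\frac{k^2p^{1/4}}{p-1}\Big)\to1 .
$$
The first inequality uses $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$. The second bounds a hypergeometric moment generating function by the binomial one. The limit uses $k\le n\le p^{1/3}$.

Thus $P_+$ and $P_-$ merge in total variation, while $\theta_1=\mp A\sigma h/(1-h)$. The Bayes risk is at least $ch^2$. The largest admissible $k$ gives $h\asymp\min(Lg,1)$, which proves (i). For fixed $L$, imposing $k\le d-1$ as well gives $h\asymp\min(dg^2,g)$, which is the $d$ term in (ii).

**The term involving $s$.** Apply Lemma 2 with $t=1/2$, $a_i^2=\lambda/2$, $b_i^2=\lambda v_{i-1}/2$ and $k=\min(s,\lfloor c_0/\lambda\rfloor)$. For small $c_0$ the prior is supported on $\Theta(L,d,s)$. Its Bayes risk is at least $c\min(s\lambda^2,\lambda)$, and here $\lambda\asymp\log p/n$.

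**The parametric term.** Take $\Sigma=I$, $\alpha=Ae_1$, and $\beta$ equal to $0$ or $\sigma e_1/\sqrt n$. The Kullback–Leibler divergence is $1/2$, so the two-point Bayes risk is at least $c/n$. The largest of the three bounds has the order stated in (ii). ∎

## E Proof of Theorem 3

### E.1 Lower Bound

Put $x(u)=(1-\sqrt{\mu_*/u})_+$. The first-order condition in (5) reads
$$
\int_{\sigma^2}^v\frac{x(u)}{u\{1-x(u)\}}\,du=A^2 .
$$
Wherever $x(u)>0$, we have $\mu_*/u=\{1-x(u)\}^2$. Substituting in (5) gives $V=\int_{\sigma^2}^vx(u)\,du$.

Starting from $v_0=\sigma^2$, define
$$
a_i^2=\lambda x(v_{i-1}),\qquad b_i^2=\lambda v_{i-1}\{1-x(v_{i-1})\},\qquad v_i=v_{i-1}+b_i^2 .
$$
Let $k$ be the last index with $v_k\le v$. The increments $b_i^2$ have order $\lambda$, so $k\asymp1/\lambda$. Convergence of Riemann sums gives $\sum_ia_i^2\to A^2$ and $\lambda^{-1}\sum_ia_i^2b_i^2\to V$.

For fixed $t<1$, the prior of Lemma 2 is therefore eventually supported on $\Theta_I$. Lemmas 1 and 2 give $\liminf R(\Theta_I)/\lambda\ge tV$. Now let $t\uparrow1$.

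### E.2 A Deterministic Lemma

**Lemma 3.** *Let $U$ be finite, $x_j\in[0,1]$, $w_j>0$ and $\sum_{U}w_j\le B^2$. Put $\phi(t)=\log\{v/(v-t)\}$. Suppose that, for some $\delta>0$,*
$$
\lambda_+\sum_{j\in U}x_j\le A^2+\delta,\qquad
\lambda_+\sum_{j\in U'}(1-x_j)\ge\phi\Big(\sum_{j\in U'}w_j\Big)-\delta\quad\text{for all }U'\subseteq U .
$$
*Then $\sum_{U}x_jw_j\le V+\mu_*\delta+2B\sqrt{\mu_*\delta}$.*

*Proof.* Put $r_j=\lambda_+(1-x_j)/w_j$ and $\psi(r)=(1-\sqrt{\mu_*r})_+^2$. The supremum of $x-\mu_*rx/(1-x)$ over $0\le x<1$ is $\psi(r)$. Hence
$$
x_jw_j\le\mu_*\lambda_+x_j+w_j\psi(r_j), \tag{11}
$$
and this also holds when $x_j=1$. Direct integration gives
$$
\psi(r)=\int_0^{1/\mu_*}(z-r)_+\,\tfrac12\sqrt{\mu_*}\,z^{-3/2}\,dz. \tag{12}
$$

For $z>0$, take $U'=\{j:r_j<z\}$ and $t=\sum_{U'}w_j$. The second hypothesis yields
$$
\sum_Uw_j(z-r_j)_+\le zt-\phi(t)+\delta\le\int_{\sigma^2}^v(z-1/u)_+\,du+\delta .
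$$
The left side is also at most $zB^2$, so the final $\delta$ may be replaced by $\min(\delta,zB^2)$. Integrating against the weight in (12) gives
$$
\sum_Uw_j\psi(r_j)\le\int_{\sigma^2}^v\psi(1/u)\,du+2B\sqrt{\mu_*\delta}.
$$
Summing (11) completes the proof. ∎

### E.3 Upper Bound

All estimates below are uniform over $\Theta_I$. Write $Z=\alpha+\xi/\sqrt n$ with $\xi\sim N(0,I)$. Put
$$
\tau=n/\sqrt\ell,\qquad v(S)=\sigma^2+\|\beta_{S^c}\|^2,\qquad G=\{j:\alpha_j^2+\beta_j^2\ge\lambda/\sqrt\ell\}.
$$
Then $|G|\le C\tau$. For fixed $S$, we have $\mathrm{RSS}(S)/v(S)\sim\chi^2_{n-|S|}$. The number of sets with $|S|\le k_n$ and $|S\setminus G|=f$ is at most
$$
2^{|G|}\binom pf\le\exp(f\ell+C\tau), \tag{13}
$$
because $f\log(en/f)\le k_n\log(en/k_n)=o(\tau)$.

Steps 1 and 2 hold outside an event $\mathcal B$ of probability $O(e^{-\tau})$. As $\tau\ge\sqrt n$, this probability is $o(\lambda)$.

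**Step 1: Few selected indices lie outside $G$.** Fix $S$ with $|S|\le k_n$. Write $S_0=S\cap G$ and $F=S\setminus G$, and suppose $f=|F|\ge1$. Then
$$
\|\alpha_F\|^2+\|\beta_F\|^2\le\ell^{-1/2}\log\ell. \tag{14}
$$
Let $r$ be the residual of $y-W_F\beta_F$ on $W_{S_0}$. The pair $(r,W_{S_0})$ is independent of $W_F$. By rotational invariance,
$$
\mathsf B_S:=\mathrm{RSS}(S)/\|r\|^2\sim\mathrm{Beta}\big((n-|S|)/2,\ f/2\big),
$$
independently of $\xi$.

For $b\ge1$, the density of $-\log\mathrm{Beta}(a,b)$ divided by the gamma density with shape $b$ and rate $a$ is proportional to $\{(1-e^{-x})/x\}^{b-1}$. This ratio is nonincreasing, so the gamma variable is stochastically larger. Raising $b$ from $f/2$ to $(f+1)/2$ only increases $-\log\mathrm{Beta}(a,b)$ stochastically. Therefore
$$
\Xi_S:=-n\log\mathsf B_S+\|\xi_F\|^2
$$
is stochastically dominated by $\{n/(n-k_n)\}\chi^2_{2f+1}$.

Apply the chi-square bound with $x=f\ell+C'\tau=O(n\log\ell)$, where $C'$ is large, and take a union bound using (13). Simultaneously for all such $S$,
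$$
\Xi_S/n\le\lambda f+C\ell^{-1/2}\log\ell,\qquad\|W_F\beta_F\|^2\le Cn\|\beta_F\|^2\log\ell .
$$
In particular, $\|\xi_F\|^2/n\le C\log\ell$. A union bound over the subsets of $G$ also gives $\mathrm{RSS}(S_0)\ge n\sigma^2/2$. By (14) and the triangle inequality,
$$
\log\frac{\mathrm{RSS}(S_0)}{\|r\|^2}\le C\ell^{-1/4}\log\ell,\qquad\|Z_F\|^2\le\frac{\|\xi_F\|^2}{n}+C\ell^{-1/4}\log\ell .
$$
Consequently,
$$
\mathcal C(S)-\mathcal C(S_0)\ge\lambda_+f-\Xi_S/n-C\ell^{-1/4}\log\ell\ge\frac{\lambda f}{\log\ell}-C\ell^{-1/4}\log\ell .
$$
Since $\hat S$ minimizes $\mathcal C$,
$$
\lambda|\hat S\setminus G|\le\delta_n:=C\ell^{-1/4}\log^2\ell\to0. \tag{15}
$$

**Step 2: The omitted effects.** Let $\mathcal S$ be the family of sets with $|S|\le k_n$ and $\lambda|S\setminus G|\le\delta_n$. By (13), $\log|\mathcal S|=o(n)$. The chi-square bounds therefore give, uniformly over $\mathcal S$,
$$
\mathrm{RSS}(S)=\{1+o(1)\}\,n\,v(S),\qquad\|Z_S\|^2\le A^2+o(1). \tag{16}
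$$
Since $\hat S\in\mathcal S$ and $\mathcal C(\hat S)\le\mathcal C(\emptyset)$, we obtain $\lambda|\hat S|\le C$.

Fix $\delta>0$ and let $U=\{j\notin\hat S:\beta_j^2\ge\delta\lambda\}$. Then $U\subseteq G$ and $\lambda|U|\le B^2/\delta$. As $\lambda k_n\to\infty$, both $U$ and every set $\hat S\cup U'$ with $U'\subseteq U$ belong to $\mathcal S$. Optimality of $\hat S$, (16) and $v(\hat S)\le v$ give
$$
\sum_{j\in U'}(\lambda_+-Z_j^2)\ge\log\frac{\mathrm{RSS}(\hat S)}{\mathrm{RSS}(\hat S\cup U')}\ge\phi(\|\beta_{U'}\|^2)-o(1).
$$
The middle term is nonnegative, so $Z_j^2\le\lambda_+$ on $U$. Lemma 3, applied with $x_j=Z_j^2/\lambda_+$, $w_j=\beta_j^2$ and a slack tending to zero, yields
$$
\sum_{j\in U}Z_j^2\beta_j^2\le\{V+o(1)\}\lambda .
$$

We may replace $Z_j$ by $\alpha_j$ in expectation, by Minkowski's inequality and $\mathbb E\sum_{j=1}^p\beta_j^2\xi_j^2/n\le B^2/n=o(\lambda)$. Omitted indices outside $U$ contribute at most $\delta\lambda A^2$. The event $\mathcal B$ contributes at most $A^2B^2\Pr(\mathcal B)$. As $\delta$ is arbitrary,
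$$
\mathbb E\|\theta_{\hat S^c}\|^2\le\{V+o(1)\}\lambda. \tag{17}
$$

**Step 3: The retained effects.** Put $v_\beta=\sigma^2+\|\beta\|^2$ and $\rho=\|y\|/\sqrt{nv_\beta}$, so that $n\rho^2\sim\chi_n^2$. Conditioning on $y$ gives
$$
W^\top y/n=\rho^2\beta+\rho\sqrt{v_\beta/n}\;\xi',
$$
where $\xi'\sim N(0,I-\beta\beta^\top/v_\beta)$ and $\rho,\xi,\xi'$ are independent. Thus $Z_jW_j^\top y/n-\theta_j=D_j+N_j$, with
$$
D_j=(\rho^2-1)\theta_j+\rho\sqrt{v_\beta/n}\,\alpha_j\xi_j'+\rho^2\beta_j\xi_j/\sqrt n,\qquad N_j=\rho\sqrt{v_\beta}\,\xi_j\xi_j'/n .
$$
Summing second moments over all $j$ gives $\mathbb E\|D\|^2\le C/n$.

The variable $|\xi_j\xi_j'|\le(\xi_j^2+\xi_j'^2)/2$ is stochastically dominated by a standard exponential variable. Hence
$$
\mathbb E\big[(\xi_j\xi_j')^2\mathbf 1\{|\xi_j\xi_j'|>2\ell\}\big]\le(4\ell^2+4\ell+2)e^{-2\ell}\le n/p .
$$
Treat the indices in $G$ separately, and split the others according to whether $|\xi_j\xi_j'|\le2\ell$. This gives
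$$
\mathbb E\|N_{\hat S}\|^2\le v|G|/n^2+v\lambda^2\,\mathbb E\big[\rho^2|\hat S\setminus G|\big]+v/n .
$$
By (15) and the Cauchy–Schwarz inequality,
$$
\lambda\,\mathbb E\big[\rho^2|\hat S\setminus G|\big]\le\delta_n+C(\log\ell)\Pr(\mathcal B)^{1/2}\to0 .
$$
The retained coordinates therefore have total risk $o(\lambda)$. Together with (17), this proves Theorem 3. ∎

## F Proof of Theorem 4

**Comparison of the constants.** The minimum of $\mu A^2+B^2(1-\sqrt{\mu/v})_+^2$ is $H(v)$, and it is attained at a point of $(0,v)$. At that point the objective in (5) is strictly smaller. Hence $V<H(v)$.

**Setup.** Fix $B_0\in[0,B)$ and put $u=\sigma^2+B_0^2$. For the bound on $\Theta_{\rm one}$, take $B_0=0$. Let $\beta^0$ have independent $N(0,B_0^2/p')$ entries on the last $p'=\lceil p/2\rceil$ coordinates and zeros elsewhere. Then $\|\beta^0\|\le(B_0+B)/2$ except with probability $e^{-cp}$.

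Suppose that, for some $\delta\in(0,1)$ and along a subsequence, the maximum risk $\bar R$ over the class in question is at most $(1-\delta)^3\lambda H(u)$. Define $a,b>0$ by
$$
a^2B^2=A^2b^2=(1-\delta)\lambda H(u),\qquad\text{so that}\qquad a^2+b^2/u=(1-\delta)\lambda .
$$

**Two unbalanced pathways force a response to a weak one.** Fix $j\le p/2$, and take four independent variables:

- $F_w$ and $F_s$ have the laws of $f_j(Z)$ under $\alpha=ae_j$ and $\alpha=Ae_j$.
- $G_w$ and $G_s$ have the laws of $g_j(W,y)$ under $\beta=be_j+\beta^0$ and $\beta=Be_j$.

Each product of an $F$ and a $G$ has the law of $\hat\theta_j$ under the corresponding parameters. Since $\bar R\le(1-\delta)^2a^2B^2$, Markov's inequality gives $c_1>0$, depending only on $\delta$, such that
$$
\Pr(|F_wG_s|\ge\delta aB/2)\ge c_1,\qquad\Pr(|F_sG_w|\ge\delta Ab/2)\ge c_1,\qquad\Pr(|F_sG_s|>2AB)=o(1).
$$
The first two events are independent. The identity $(F_wG_w)(F_sG_s)=(F_wG_s)(F_sG_w)$ now yields, uniformly in $j$,
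$$
P_j(|\hat\theta_j|\ge\delta^2ab/8)\ge c_1^2-o(1), \tag{18}
$$
where $P_j$ is the law of $(Z,W,y)$ under $\alpha=ae_j$ and $\beta=be_j+\beta^0$.

**Change of measure.** Let $P_0$ be the law under $\alpha=0$ and $\beta=\beta^0$. Given $W$, both $P_j$ and $P_0$ are Gaussian, and $y$ has covariance
$$
\Gamma=\sigma^2I+\frac{B_0^2}{p'}\sum_{l>p/2}W_lW_l^\top .
$$
Since $n/p'\to0$, we have $\Gamma-uI\to0$ in operator norm in probability (Vershynin, 2018, Theorem 4.6.1). Under $P_j$, the log likelihood ratio is conditionally $N(\Delta^2/2,\Delta^2)$, where
$$
\Delta^2=na^2+b^2W_j^\top\Gamma^{-1}W_j=2\{1-\delta+o_p(1)\}\ell .
$$
The log likelihood ratio is therefore at most $(1-\delta/2)\ell$ with probability tending to one. For a constant $c_2>0$, (18) implies
$$
P_0(|\hat\theta_j|\ge\delta^2ab/8)\ge c_2e^{-(1-\delta/2)\ell}.
$$
This bound is much larger than $e^{-cp}$, so half of it remains after restricting to $\|\beta^0\|\le B$. Under $P_0$ we have $\theta=0$. Summing over $j\le p/2$ gives, for some $c_3>0$,
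$$
\bar R\ge c_3\,p\,\lambda^2e^{-(1-\delta/2)\ell}=2c_3\,\lambda\,\ell\,e^{\delta\ell/2}.
$$
This contradicts $\bar R=O(\lambda)$. Hence $\liminf\bar R/\lambda\ge H(u)$. Taking $B_0=0$ gives the bound on $\Theta_{\rm one}$, and letting $B_0\uparrow B$ gives the bound on $\Theta_I$.

**When $f_j$ also depends on $W$.** Construct the four variables from a common $W$, and suppose instead that $\bar R\le a^2B^2/16$. By Markov's inequality, each of the events $|F_wG_s|\ge aB/2$ and $|F_sG_w|\ge Ab/2$ has probability at least $3/4-o(1)$. Their intersection has probability at least $1/2-o(1)$. So (18) holds with $1/2$ in place of $c_1^2$, and the rest of the argument is unchanged. ∎
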